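# Near-Optimal Sample Complexity of Social Media Auditing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the auditing model of Huleihel and Refael, each of $U$ users is served by two unknown $n$-state Markov chains, which generate a filtered feed and a reference feed. The auditor must decide whether the largest row distance between the two chains, averaged over users, is at most $\varepsilon_1$ or at least $\varepsilon_2$. We determine how many transitions per state this requires, up to polylogarithmic factors, for every number of users and all $0\le\varepsilon_1<\varepsilon_2\le1/16$. For $\varepsilon_1\le\varepsilon_2/2$ the answer is the minimum of three rates, attained by a linear, a quadratic and a maximum statistic. Each is polynomially better than the other two in some regime. For $\varepsilon_1=0$ we determine the answer up to a constant, including its dependence on the risk. The resulting auditor improves the bound of Huleihel and Refael polynomially when there are few users. Our lower bounds show that their bound fails for some larger populations.

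## 1 Introduction

A regulator usually cannot inspect the algorithm that selects a user's feed. It can, however, compare that feed with a reference feed which respects the user's agreement with the platform. Huleihel and Refael [HR24] model both feeds as Markov chains. For each user they take the state at which the two chains differ most, and they average this difference over the population.

Platforms have many users, but each user may be observed only briefly, so one would like to pool evidence. Two obstacles arise. The state at which a violation occurs is unknown and may vary between users. Also, a compliant platform may deviate slightly at every state, and these deviations accumulate when evidence is pooled. This leads to our question: *how much data per user does an audit need, and how far can a larger population reduce it?*

### 1.1 Related Work

Auditing of algorithmic filtering was studied for i.i.d. feeds in [CS21, CMS23]. In the Markov model, the main result of [HR24] (Theorems 4 and 5 of the arXiv version) asserts the following for $\varepsilon_1\le c\varepsilon_2$. It suffices to observe each user for $O(t_{\rm cov}^{(\bar m)}\log(U/\delta))$ steps, where $\delta$ is the risk, $t_{\rm cov}^{(\bar m)}$ is the worst expected time to visit every state $\bar m$ times, and

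$$\bar m=O\left(\frac{n}{\varepsilon_2^2\sqrt{\delta U}}+\frac{n^{2/3}}{U\varepsilon_2^{4/3}}+n\frac{\varepsilon_1}{\varepsilon_2^2}+n\frac{\varepsilon_1^2}{\varepsilon_2^4}\right).\tag{1}$$

No lower bound is given there, and we know of no later sharp analysis of this problem.

Closeness testing of one pair of distributions is well understood [BFR+13, CDVV14, DGK+21]. Canonne, Jain, Kamath and Li [CJKL22] determined its tolerant version up to a logarithm; see [KMWB25] for Gaussian analogues. Testing of Markov chains is treated in [DDG18, WK20, CDL21], and testing of collections of distributions in [LRR13, AS20]. None of these works treats an average of maxima.

### 1.2 Main Contributions

#### 1.2.1 Conceptual Contributions

**The value of additional users.** Up to logarithms, additional users do not help until $U$ exceeds $n$. Until then the optimal rate per state is the single-pair rate of [CJKL22]. Beyond that point two new rates appear, and the cost can fall polynomially below the single-pair rate (Theorem 4).

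**A near-optimal auditor.** Theorem 5 replaces (1) by the optimal quantity, up to logarithms, and removes the restriction $\varepsilon_1\le c\varepsilon_2$. It also divides the leading term of the observation time by the number of items in a feed.

#### 1.2.2 Technical Contributions

Our tests aggregate the closeness statistic of [DGK+21]. A screening step limits the contribution of users who deviate at many states.

The lower bounds use paired perturbations [Pan08] hidden by heavy symbols [BFR+13, CDVV14], and the second moment method for sparse mixtures [Ing97]. The use of polynomial inequalities for tolerant testing comes from [CJKL22], and our dual formulation of Le Cam's method is in the spirit of [PW19]. The new ingredient is an analytic family of likelihood ratios with three parameters, which control the number of perturbed rows, the number of perturbed symbols, and the size of the perturbations. Bounding two of its derivatives shows that no test improves on our three statistics by more than logarithmic factors.

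### 1.3 Notations

The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $x^\pm=\max\{\pm x,0\}$. A variable $\xi$ is *standard subgaussian* if $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$ for all real $\lambda$. Throughout, $n\ge2$, $0\le\varepsilon_1<\varepsilon_2\le1$, $0<\delta\le1/3$, and

$$\varepsilon=\varepsilon_2,\qquad \ell=\log(1/\delta),\qquad \rho=\varepsilon_1/\varepsilon_2^2,\qquad \rho'=\varepsilon_1/\varepsilon_2^4 .$$

## 2 Framework: Setup and Goal

### 2.1 The setup

User $u\in[U]$ has a reference transition matrix $P_u$ and a filtered transition matrix $Q_u$ on $[n]$. Both are unknown. Define

$$d_{ui}=\|P_u(i,\cdot)-Q_u(i,\cdot)\|_1,\qquad d_u=\max_{i\in[n]}d_{ui},\qquad V=\frac1U\sum_{u=1}^Ud_u .$$

Thus $V$ is the filtering variability of [HR24].

### 2.2 Auditor's goal

A test is *$\delta$-correct* if it returns YES with probability at least $1-\delta$ whenever $V\le\varepsilon_1$ (the null), and NO with probability at least $1-\delta$ whenever $V\ge\varepsilon_2$ (the alternative).

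**Problem 1 (Auditor testing).** All $2U$ chains are irreducible. Each supplies $M$ trajectories of $T$ transitions, and all trajectories are independent. Find a $\delta$-correct test.

**Problem 2 (Row testing).** The matrices are arbitrary stochastic matrices. Each of the $2nU$ rows independently supplies $m$ i.i.d. samples. Find a $\delta$-correct test.

Let $m^\star=m^\star(n,U,\varepsilon_1,\varepsilon_2,\delta)\ge1$ be the least $m$ for which Problem 2 has a solution.

### 2.3 Auxiliary definitions and lemmas

For a sample size $m$, put

$$k=\frac{mn}{m+n},\qquad s=\frac{\varepsilon^2m\sqrt k}{n},\qquad \sigma=\frac{\min\{s,\varepsilon\sqrt m\}}{30}.$$

If $m\le n/\varepsilon^2$, then $s\le\varepsilon\sqrt m$ and $s\le\sqrt k\le\sqrt n$. We have $s^2\asymp z$ when $m$ equals

$$\Gamma(z)=\frac{n^{2/3}z^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{nz}}{\varepsilon^2}.$$

Let $p,q$ be distributions on $[n]$. Let $X,X'$ be histograms of $m$ samples from $p$, and $Y,Y'$ histograms of $m$ samples from $q$, all independent. The statistic of [DGK+21], rescaled, is

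$$W=\frac{\|X-Y\|_1+\|X'-Y'\|_1-\|X-X'\|_1-\|Y-Y'\|_1}{4\sqrt m}.$$

**Lemma 1 (Row statistic).** *The variable $W-\mathbb EW$ is standard subgaussian. With $d=\|p-q\|_1$,*

$$\frac1{15}\cdot\frac{m^{3/2}d^2}{\sqrt{n(n+m)}+md}\le\mathbb EW\le\min\{\sqrt m\,d,\ m^{3/2}d^2\}.$$

The concentration and the lower bound are essentially those of [DGK+21, CSu22]. We include a short proof valid for every $m\ge1$.

Write $W_{ui}=\theta_{ui}+\xi_{ui}$ for this statistic on row $i$ of user $u$, where $\theta_{ui}=\mathbb EW_{ui}\ge0$. Let $\theta_u=\max_i\theta_{ui}$. Primes denote independent copies. The lower bound in Lemma 1 is convex and increasing in $d$, so Jensen's inequality gives

$$V\ge\varepsilon_2\ \Longrightarrow\ \sum_u\theta_u\ge U\sigma.\tag{2}$$

For an irreducible chain, let $\pi_\star$ be the least stationary probability. Let $H$ be the largest expected first positive hitting time of a state, over all initial states.

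**Lemma 2 (Joint coverage).** *Let $0<\beta<1$. Run $M$ independent trajectories from arbitrary initial states, with*

$$T\ge2H+\frac2M\Big(\frac m{\pi_\star}+H\log\frac n\beta\Big).$$

*With probability at least $1-\beta$, they jointly visit every state at least $m$ times during times $1,\dots,T$.*

The term that depends on $m$ in [HR24, Lemma 3] is $m\log n/\pi_\star$, with no gain from $M$.

## 3 Main Results

### 3.1 Warm up: Testing without tolerance

**Theorem 3 (Sample complexity without tolerance).** *Let $\varepsilon_1=0$ and $\varepsilon\le1/16$, and put $L=\log(1+n\ell/U)+\ell/U$. Then*

$$m^\star\asymp1+\frac{n^{2/3}L^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{nL}+L}{\varepsilon^2}.$$

*The upper bound holds for all $\varepsilon\le1$.*

This is the single-pair formula of [DGK+21] with $\log(1/\delta)$ replaced by $L$, which can be much smaller than one.

### 3.2 Testing with tolerance

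Define

$$\begin{aligned}
m_1&=\Gamma(n/U)+n\big[(n\rho)^{4/3}+(n\rho)^2\big],\\
m_2&=\Gamma\big(\sqrt{n/U}\big)+n\big[(\rho')^{2/5}+(\rho')^{2/3}\big],\\
m_3&=\Gamma(1)+n\big[\rho+\rho^2\big],
\end{aligned}$$

and

$$\mu=\begin{cases}1+\min\{m_1,m_2,m_3\},&\varepsilon_1\le\varepsilon_2/2,\\ n/(\varepsilon_2-\varepsilon_1)^2,&\varepsilon_1>\varepsilon_2/2.\end{cases}$$

The rate $m_3$ is that of [CJKL22]. The rate $m_j$ corresponds to option $j$ of the following procedure, in which $\tau=\sqrt{2\log(8nU/\delta)}$.

> **Algorithm 1 (Row tester).** *Input:* $6m$ samples per row, and $j\in\{1,2,3\}$.
>
> 1. Compute $W_{ui},W'_{ui},W''_{ui}$ for all $u,i$.
> 2. If $j=3$, return NO if $\sum_u\max_iW_{ui}\ge U\sigma/2$, and YES otherwise.
> 3. Flag user $u$ if $\sum_iW''_{ui}>2\tau\sqrt n$.
> 4. For flagged $u$, set $F_u=j\sigma^{j-1}(\max_iW''_{ui}+\tau)$.
> 5. For unflagged $u$, set $F_u=\sum_iW_{ui}$ if $j=1$, and $F_u=\sum_iW_{ui}W'_{ui}$ if $j=2$.
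> 6. Return NO if $\sum_uF_u\ge U\sigma^j/2$, and YES otherwise.

**Theorem 4 (Sample complexity).** *For all parameters,*

$$m^\star\le C\mu\log(nU/\delta).$$

*This is attained by Algorithm 1 or by the plug-in estimate of $V$. If $n\ge4$ and $\varepsilon_2\le1/16$, then also*

$$m^\star\ge \frac{c\,\mu}{\log^{21}(nU)}.$$

We have not optimized the exponent $21$. For an example, fix $\varepsilon_2$ and $\delta$, and take $U=n^5$ and $\varepsilon_1=n^{-\gamma}$. Up to logarithms, Theorem 4 gives:

| Tolerance exponent | $m^\star$ | Statistic |
|---|---|---|
| $0<\gamma\le1/3$ | $n^{1-\gamma}$ | maximum |
| $1/3\le\gamma\le5/6$ | $n^{2/3}$ | maximum |
| $5/6\le\gamma\le10/7$ | $n^{1-2\gamma/5}$ | quadratic |
| $10/7\le\gamma\le7/4$ | $n^{(7-4\gamma)/3}$ | linear |
| $\gamma\ge7/4$ | $1$ | linear |

The linear statistic benefits most from a large population, but it accumulates the permitted deviations of all $n$ states. Squaring suppresses these deviations at the price of requiring more users.

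### 3.3 Filtered vs. reference auditing

Let $\bar m=O(\mu\log(nU/\delta))$ be the number of samples per row used in Theorem 4 for risk $\delta/2$.

> **Algorithm 2 (Auditor).** For each chain, read its trajectories one after another and record the first $\bar m$ transitions out of every state. If some state has fewer, return NO. Otherwise apply the test of Theorem 4.

Call an instance *dense* if all transition probabilities are at least $1/(2n)$ and the initial states are independent and uniform.

**Theorem 5 (Auditing time).**

*(a) Take $H$, $1/\pi_\star$ and the $M$-joint cover time $t^{(\bar m)}_{\rm cov}$ to be maxima over the $2U$ chains. Algorithm 2 is $\delta$-correct if $T\ge Ct_{\rm cov}^{(\bar m)}\log(U/\delta)$. It is also $\delta$-correct if*

$$T\ge C\left[H+\frac1M\Big(\frac{\mu}{\pi_\star}+H\Big)\log\frac{nU}\delta\right].$$

*(b) On dense instances it is $\delta$-correct if $MT\ge Cn\mu\log(nU/\delta)$.*

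*(c) Let $n\ge8$, $\varepsilon_2\le1/32$ and $\delta\le1/4$. Every auditor that is $\delta$-correct on dense instances satisfies*

$$MT\ge\frac n2\left[\frac{c\,\mu}{\log^{21}(nU)}-\log(24nU)\right].$$

**Remark 6 (Comparison with [HR24]).** Fix $\varepsilon_2=1/32$ and $\delta=1/4$, and let $\varepsilon_1=1/n$. For $U=1$, the bound (1) has order $n$, whereas $\mu\asymp n^{2/3}$.

For $U=n$ and $M=1$, the bound (1) would give $T=O(n^{3/2}\log n)$ on dense instances. Theorem 5(c) requires $T\gtrsim n^{5/3}/\log^{21}n$, so no auditor attains the stated bound. The proof in [HR24] infers from $V\ge\varepsilon_2$ that some common state $i$ has $\sum_ud_{ui}\ge U\varepsilon_2$. This fails, for example, when user $u$ deviates by $\varepsilon_2$ at state $u$ only.

### 3.4 Counterfactual regulation

A counterfactual audit compares the filtered chains of the two users in each pair from a given set $\mathcal U$. Treating each pair as one user gives the following.

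**Corollary 7.** *If the pairs in $\mathcal U$ are disjoint, Theorem 5 holds for counterfactual auditing with $U=|\mathcal U|$.*

## 4 Proofs

### 4.1 Proof of Theorem 3

#### 4.1.1 Auxiliary Results

For independent standard subgaussian variables and $x\ge0$, we have $\mathbb Ee^{x\max_i|\xi_{ui}|}\le2ne^{x^2/2}$. Hence

$$\mathbb P\Big(\sum_u\max_i|\xi_{ui}|\ge Ux\Big)\le(2n)^Ue^{-Ux^2/2}.\tag{3}$$

Under the null, $\sum_u\theta_u\le U\varepsilon_1\sqrt m$. By (2), and (3) with $x=\sigma/4$, option 3 of Algorithm 1 is therefore $\delta$-correct whenever

$$\sigma^2\ge32\big(\log(2n)+\ell/U\big)\quad\text{and}\quad\sigma\ge4\varepsilon_1\sqrt m.\tag{4}$$

We next construct the priors used in both lower bounds. Assume $\varepsilon\le1/16$, and set

$$n'=\lfloor n/2\rfloor,\qquad a=\frac{12m}n,\qquad b=1+a,\qquad\eta=8\varepsilon a,\qquad w=\frac a{1000\,b}.$$

Then

$$m/b\asymp nw\asymp k\ge\tfrac12,\qquad n\eta^2/b\asymp s\sqrt k.\tag{5}$$

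Let $D=\lceil C_1\log(nU)\rceil$ for a large constant $C_1$. Put $J=4D^2$ and $\mathcal T=\{1/J,2/J,\dots,1\}$.

**Blocks.** A *block of type* $(\alpha,\zeta)$, where $\alpha\ge a$ and $0\le\zeta\le\alpha$, consists of two symbols. Their $P$-weights are $\alpha+\zeta$ and $\alpha-\zeta$, in uniformly random order. Their $Q$-weights are both $\alpha$.

A pair of rows consists of $n'$ blocks, and a leftover symbol has weight zero. Both rows are normalized by their common total weight $S=2\sum\alpha\ge8m$. Their distance is $2\sum\zeta/S$.

In the *Poisson experiment* we observe independent Poisson counts whose means are the weights. Listing the counted symbols of a row in random order gives $\mathrm{Poi}(S)$ i.i.d. samples from that row. Moreover,

$$\mathbb P(\mathrm{Poi}(S)<m)\le e^{m-S(1-1/e)}\le e^{-4m}.\tag{6}$$

Let $K_{\alpha,\zeta}$ be the law of the four counts of a block. Its formula extends to complex $\alpha,\zeta$, has total mass one, and is even in $\zeta$.

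**Priors.** Define two distributions on block types, where $\boldsymbol\delta$ denotes a point mass:

$$\nu_0=(1-w)\boldsymbol\delta_{(a,0)}+\frac w2\boldsymbol\delta_{(b,0)}+\frac w{2J}\sum_{t\in\mathcal T}\boldsymbol\delta_{(a+t,0)},\qquad \nu_1=\nu_0+(1-w)\big(\boldsymbol\delta_{(a,\eta)}-\boldsymbol\delta_{(a,0)}\big).$$

Under the user prior $\Pi_0$, all blocks are i.i.d. from $\nu_0$. Under $\Pi_1$, one uniformly chosen row uses $\nu_1$ instead. Let $\kappa$ be the law of a block's counts under $\nu_0$.

For $0<h\le1$ with $\eta\le h\sqrt b$, define

$$\zeta_t=\eta+th\sqrt b,\qquad g_t=(1-w)\frac{\eta^2}{\zeta_t^2}\cdot\frac{K_{a+t,\zeta_t}-K_{a+t,0}}{\kappa}\qquad(t\in\mathbb C).$$

Then $1+g_0$ is the likelihood ratio of a block under $\nu_1$. It does not depend on $h$.

**Lemma 8.**

*(i) Suppose the blocks of a row are i.i.d., $\alpha$ is distributed as under $\nu_0$, and $\zeta=\eta$ whenever $\alpha=a$. Then the row distance is at least $2\varepsilon$ with probability at least $0.997$.*

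*(ii) The map $t\mapsto g_t\in L^2(\kappa)$ is entire, $\mathbb E_\kappa g_t=0$, and $\|g_t\|^2\le Cs^2/n$ for $|t|\le4$.*

**Proof.** (i) We use Markov's inequality twice. More than half of the blocks have $\alpha\ne a$ with probability at most $2w\le0.002$. Also, $\sum(\alpha-a)>n'a$ with probability at most $w/a\le0.001$. Outside these events the distance is at least $n'\eta/(4n'a)=2\varepsilon$.

(ii) For complex $z$,

$$\sum_{x\ge0}\frac{|\mathrm{Poi}_z(x)|^2}{\mathrm{Poi}_b(x)}=e^{|z-b|^2/b}.$$

Hence $K_{\alpha,\zeta}$ is locally bounded, and thus holomorphic, in the Hilbert norm $\|f\|_*^2=\sum|f|^2/K_{b,0}$. Its norm is at most $C$ when $|\alpha-b|\le5$ and $|\zeta|\le5\sqrt b$.

By evenness, $(K_{\alpha,\zeta}-K_{\alpha,0})/\zeta^2$ is entire. By the maximum principle in $\zeta$, its norm is at most $C/b$ on this region. The region contains $(a+t,\zeta_t)$ for $|t|\le4$. Since $\kappa\ge(w/2)K_{b,0}$, (5) gives

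$$\|g_t\|^2\lesssim\frac{\eta^4}{b^2w}\asymp\frac{s^2}n.$$

The mean vanishes because every $K_{\alpha,\zeta}$ has mass one. ∎

#### 4.1.2 The upper bound

Take $m=\lceil C(\Gamma(L)+L/\varepsilon^2)\rceil$, so that $\sigma^2/L$ exceeds a large constant. Under the null, every $\theta_{ui}$ is zero.

If $n\ell\le U$, return NO when $\sum_{u,i}W_{ui}\ge U\sigma/2$. By (2), each error probability is at most $e^{-U\sigma^2/(8n)}\le\delta$.

If $\ell\ge U$, then (4) holds, and we use option 3.

Suppose finally that $U/n<\ell<U$, so that $L\ge\log2$. Put $\mathcal I=\{(u,i):W'_{ui}>\sigma/2\}$ and $I_0=U^2/\ell\ge\ell$. Return NO when

$$|\mathcal I|\ge4I_0\qquad\text{or}\qquad\sum_{(u,i)\in\mathcal I}W_{ui}\ge U\sigma/8.$$

Given $\mathcal I$ with $|\mathcal I|<4I_0$, a deviation of this sum by $U\sigma/8$ in a specified direction has probability at most $e^{-\sigma^2\ell/512}\le\delta^2$.

Under the null, $\mathbb E|\mathcal I|\le nUe^{-\sigma^2/8}\le I_0$. Therefore $\mathbb P(|\mathcal I|\ge4I_0)\le e^{(e-1)I_0-4I_0}\le\delta^2$.

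Under the alternative, let $i_u$ maximize $\theta_{ui}$. Then

$$\theta_u\mathbf 1\{(u,i_u)\in\mathcal I\}\ge\theta_u-\sigma/2-|\xi'_{ui_u}|.$$

Apply (2), and (3) with one variable per user. They give $\sum_{\mathcal I}\theta_{ui}\ge U\sigma/4$, except with probability $2^Ue^{-U\sigma^2/32}\le\delta^2$. Under either hypothesis the error probability is at most $2\delta^2\le\delta$.

#### 4.1.3 The lower bound

Suppose a $\delta$-correct test uses $m$ samples. Consider two user priors. The first has $d_u\ge2\varepsilon$ with probability at least $0.98$, and the second has $d_u=0$. Let $\chi^2$ be the divergence of the first law of a user's samples from the second.

Draw the users independently. Under the first prior, Markov's inequality shows that at least half of them have $d_u\ge2\varepsilon$ with probability at least $0.96$. So the test returns NO with probability at least $0.64$. Under the second it does so with probability at most $\delta$. By Cauchy–Schwarz, $(1+\chi^2)^U-1\ge0.09/\delta$, and hence

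$$U\log(1+\chi^2)\ge c\ell.\tag{7}$$

First compare two deterministic users that differ only in one row of $P$, equal to $(\frac12+\varepsilon,\frac12-\varepsilon,0,\dots)$ in one and $(\frac12,\frac12,0,\dots)$ in the other. Here $1+\chi^2=(1+4\varepsilon^2)^m$, so $m\gtrsim\ell/(U\varepsilon^2)$. Since $\Gamma(L)+L/\varepsilon^2\lesssim(n+\ell/U)/\varepsilon^2$, this finishes the proof if $m>n/(768\varepsilon^2)$.

Otherwise $\eta\le\sqrt b$, and Lemma 8 applies with $h=1$. In the Poisson experiment, the divergence of a $\nu_1$-row from a $\nu_0$-row is

$$(1+\|g_0\|^2)^{n'}-1\le e^{Cs^2}-1.$$

Condition every pair of rows on both Poisson totals being at least $m$. This event has the same probability under $\nu_0$ and $\nu_1$, because $S$ has the same law. By (6) that probability is at least $0.96$. Conditioning therefore increases both the divergence and the exceptional probability in Lemma 8(i) by a factor of at most two. Retaining $m$ samples per row now gives exactly Problem 2, under the conditioned priors.

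Choosing the special row uniformly divides the divergence by $n$, since centered likelihood ratios of different rows are orthogonal. Thus $\chi^2\le2(e^{Cs^2}-1)/n$, and (7) yields

$$Cs^2\ge\log\Big(1+\frac n2\big(e^{c\ell/U}-1\big)\Big)\gtrsim L.$$

Hence $m\gtrsim\Gamma(L)$. Since $s^2\le\varepsilon^2m$, also $m\gtrsim L/\varepsilon^2$. ∎

### 4.2 Proof of Theorem 4

#### 4.2.1 Auxiliary Results

Both bounds are expressed through three functions of $m$:

$$G_1=\frac s{\sqrt{n/U}+\varepsilon_1\sqrt m\,n^{3/4}k^{1/4}},\qquad G_2=\frac s{\big(\sqrt{n/U}+\varepsilon_1\sqrt{nm}\big)^{1/2}},\qquad G_3=\frac s{1+\varepsilon_1\sqrt m}.$$

With $r=m/n$, we have $s^2=n\varepsilon^4r^3/(1+r)$ and

$$\frac1{G_1}=\frac{\sqrt{n/U}}s+n\rho\Big(\frac{1+r}{r^3}\Big)^{1/4},\qquad\frac1{G_2^2}=\frac{\sqrt{n/U}}{s^2}+\rho'\frac{1+r}{r^{5/2}},\qquad\frac1{G_3}=\frac1s+\rho\frac{\sqrt{1+r}}r.$$

Setting each summand equal to one gives the terms of $m_j$, up to constants. These formulas show that

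$$G_j(m_j)\asymp1,\qquad G_j(\lambda m)\ge\sqrt\lambda\,G_j(m)\quad(\lambda\ge1).\tag{8}$$

The rest of this subsection prepares the lower bound. Assume $\varepsilon_1>0$, $\varepsilon\le1/16$ and $m\ge D$. A *prior* now means a distribution on one user's blocks.

Let $\mathbb P_0$ be the law of the user's Poisson counts under $\Pi_0$. For a prior $\Pi$, write $\Lambda_\Pi$ for its likelihood ratio with respect to $\mathbb P_0$, and put $\bar d(\Pi)=\mathbb E_\Pi d_u$. On real $L^2(\mathbb P_0)$ define the seminorm

$$N(A)=\inf\Big\{\sum_r|\beta_r|\Big(1+\frac{\bar d(\Pi^r)}{\varepsilon_1}\Big)+\sqrt U\|R\|\ :\ A=\sum_r\beta_r\Lambda_{\Pi^r}+R\Big\}.$$

The sums are finite and range over priors with square-integrable likelihood ratios. In particular,

$$N(A)\le\sqrt U\|A\|,\qquad N(\Lambda_\Pi)\le1+\bar d(\Pi)/\varepsilon_1.$$

**Lemma 9 (Two priors).** *Each of the following implies that no $\frac13$-correct test uses $m$ samples per row.*

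*(i) There are priors $\Pi',\Pi''$ with $\Pi'(d_u<2\varepsilon)\le1/50$ and $\bar d(\Pi'')\le\varepsilon_1/25$, whose count laws have $\chi^2$-divergence at most $1/(100U)$.*

*(ii) $N(\Lambda_{\Pi_1}-1)<1/100$.*

**Proof.** (i) By (6) and $m\ge D$, the Poisson experiment supplies $m$ samples from every row, except with probability $0.01$. Draw users independently from either prior. By Markov's inequality, the intended hypothesis holds except with probability $0.04$. A correct test would therefore separate the two laws by at least $1/3-0.1$ in total variation. But their total variation distance is at most $\frac12\sqrt{e^{0.01}-1}<0.06$.

(ii) Take a representation of cost below $1/100$. Subtracting expectations gives

$$\Lambda_{\Pi_1}-1=\sum_r\beta_r(\Lambda_{\Pi^r}-1)+R_0,\qquad\|R_0\|\le\frac1{100\sqrt U}.$$

With $Z=1+\sum_r|\beta_r|$, define

$$\Pi'=\frac{\Pi_1+\sum_r(\beta_r^-\Pi^r+\beta_r^+\Pi_0)}Z,\qquad\Pi''=\frac{\Pi_0+\sum_r(\beta_r^+\Pi^r+\beta_r^-\Pi_0)}Z.$$

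Then $\Lambda_{\Pi'}-\Lambda_{\Pi''}=R_0/Z$ and $\Lambda_{\Pi''}\ge1/Z$. So the divergence is at most $\|R_0\|^2$. Moreover, $\bar d(\Pi'')\le\varepsilon_1/100$, and Lemma 8(i) gives $\Pi'(d_u<2\varepsilon)\le0.013$. Apply (i). ∎

We use the Markov brothers' inequality: a real polynomial $p$ of degree at most $D$ satisfies $\max_{[0,1]}|p'|\le2D^2\max_{[0,1]}|p|$. Every point of $[0,1]$ is within $1/(4D^2)$ of $\mathcal T$, so

$$\max_{[0,1]}|p|\le2\max_{\mathcal T}|p|.\tag{9}$$

**Lemma 10 (Derivatives).** *Let $\Phi$ be an entire map from $\mathbb C^3$ to complex $L^2(\mathbb P_0)$, real at real arguments. Let $\bar x,\bar y>0$ and $B\ge1$. Suppose that $\|\Phi(x,y,t)\|\le C$ for $|x|\le4\bar x$, $|y|\le4\bar y$, $|t|\le4$, and that $N(\Phi)\le B$ on $[0,\bar x]\times[0,\bar y]\times\mathcal T$. Then, for $i+j\le3$ and $(x,y)\in[0,\bar x]\times[0,\bar y]$,*

$$N\big(\partial_x^i\partial_y^j\Phi(x,y,0)\big)\lesssim D^{2(i+j)}\,\bar x^{-i}\,\bar y^{-j}B.$$

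**Proof.** Rescale so that $\bar x=\bar y=1$. By Hahn–Banach, there is a linear functional $\psi$ with $|\psi|\le N$ which equals $N$ at the derivative in question. Its norm is at most $\sqrt U$. Extend it complex-linearly and put $f=\psi\circ\Phi$.

By Cauchy's estimates, each Taylor coefficient of $f$ of total degree $v$ is at most $C\sqrt U4^{-v}$ in modulus. Let $p$ be the Taylor polynomial of degree $D$. On $[0,1]^3$, the function $f-p$ and its derivatives of order at most three are $O(\sqrt U2^{-D})=O(1)$.

Thus $|p|\lesssim B$ on $[0,1]^2\times\mathcal T$. By (9), the same holds on $[0,1]^3$. Apply the Markov brothers' inequality $i+j$ times. ∎

The next lemma identifies when $1+yg_t$ comes from a prior, and bounds the distance under that prior.

**Lemma 11 (Realization).** *There is a constant $c_1\in(0,1)$ with the following property. Let $t\in\mathcal T$ and*

$$0\le ys\le c_1h^2\sqrt k/J^3.\tag{10}$$

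*Then $1+yg_t$ is the likelihood ratio of a block prior obtained from $\nu_0$ by moving mass at most $w/(4J)$ from $(a+t,0)$ to $(a+t,\zeta_t)$. A row of such blocks has expected distance $O(Jys/(h\sqrt m))$. The expected largest distance among $n$ such rows is*

$$O\Big(\frac{Jys}{h\sqrt m}+\frac{hD}{\sqrt{mk}}\Big).$$

**Proof.** The new type is valid, since $\zeta_t\le a/2+t(1+a/2)\le a+t$. The mass to be moved is $q=(1-w)y\eta^2/\zeta_t^2$. We have $h\sqrt b/J\le\zeta_t\le2h\sqrt b$. So (5) gives $nq\lesssim J^2ys\sqrt k/h^2$, and (10) gives $q\le w/(4J)$.

A row has $I\sim\mathrm{Bin}(n',q)$ perturbed blocks, and its distance is at most $I\zeta_t/m$. By (5),

$$\frac{nq\zeta_t}m\lesssim\frac{Jys}{h\sqrt m},\qquad\frac{\zeta_t}m\lesssim\frac h{\sqrt{mk}}.$$

Finally, $\mathbb Ee^I\le e^{2nq}$. Hence the maximum of $n$ copies of $I$ has mean at most $2nq+\log n$. ∎

#### 4.2.2 The upper bound

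**The plug-in test.** Let $e_{ui}$ be the sum of the $\ell_1$ errors of the two empirical rows. Then $\mathbb Ee_{ui}\le2\sqrt{n/m}$. By the bounded differences inequality, $\sqrt{m/2}\,(e_{ui}-\mathbb Ee_{ui})$ is standard subgaussian. The plug-in estimate of $V$ has error at most $U^{-1}\sum_u\max_ie_{ui}$. Therefore (3) gives

$$m^\star\lesssim\frac{n+\ell/U}{(\varepsilon_2-\varepsilon_1)^2}.\tag{11}$$

This settles the case $\varepsilon_1>\varepsilon_2/2$.

Now let $\varepsilon_1\le\varepsilon_2/2$ and $m=\lceil C_0\tau^2\mu\rceil$, with $C_0$ large. Since $\mu\ge\Gamma(\min\{1,n/U\})\ge1/(U\varepsilon^2)$, we have $m\ge\ell/(U\varepsilon^2)$. If $m>n/\varepsilon^2$, then (11) gives $m^\star\lesssim m$.

We may thus assume $m\le n/\varepsilon^2$, so that $\sigma=s/30$ and $s\le\sqrt n$. Choose $j$ to minimize $m_j$. By (8), $G_j/\tau$ exceeds any prescribed constant once $C_0$ is large.

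**The maximum test.** If $j=3$, then (4) holds. It also holds if $j=2$ and $\sigma\ge4\tau$, because $s\ge s^2/\sqrt n\ge G_2^2\varepsilon_1\sqrt m$. In these cases we use option 3.

**The linear and quadratic tests.** In the remaining cases, $j=1$, or $j=2$ and $\sigma<4\tau$, and we use option $j$. We shall require at most $2nU+U+2\le4nU$ variables, each standard subgaussian given its coefficients, to be at most $\tau$ in absolute value. The total failure probability is at most $\delta$. We first require this of every $\xi_{ui}$, every $\xi''_{ui}$, and every $n^{-1/2}\sum_i\xi''_{ui}$.

Let $f_u=\mathbb E[F_u\mid W'']$ and $f=\sum_uf_u$. A flagged user has $\sum_i\theta_{ui}\ge\tau\sqrt n$, so $\tau\le\sqrt n\,\theta_u$. For such a user,

$$j\sigma^{j-1}\theta_u\le f_u\le j\sigma^{j-1}(\theta_u+2\tau)\le3j\sigma^{j-1}\sqrt{nm}\,d_u.\tag{12}$$

An unflagged user has $\sum_i\theta_{ui}\le3\tau\sqrt n$ and $f_u=\sum_i\theta_{ui}^j\ge\theta_u^j$. In both cases,

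$$f_u\ge j\sigma^{j-1}\theta_u-(j-1)\sigma^j.$$

By (2), $f\ge U\sigma^j$ under the alternative.

We next bound $f_u$ from above for unflagged users. If $j=2$, then

$$f_u\le3\tau\sqrt n\,\theta_u\le3\tau\sqrt{nm}\,d_u.$$

If $j=1$, Lemma 1 gives both $f_u\le n\sqrt m\,d_u$ and

$$f_u\le\min\{3\tau\sqrt n,\ nm^{3/2}d_u^2\}\le\sqrt{3\tau}\,(nm)^{3/4}d_u.$$

Combine these with (12), using $\min\{m,n\}\le2k$ and $nk\ge1$. Every user satisfies

$$f_u\lesssim\begin{cases}\tau\sqrt m\,n^{3/4}k^{1/4}d_u,&j=1,\\ \tau\sqrt{nm}\,d_u,&j=2.\end{cases}$$

Since $G_j/\tau$ is large, $f\le U\sigma^j/4$ under the null.

It remains to bound the fluctuation. For $j=1$, one more subgaussian bound gives $|\sum_uF_u-f|\le\tau\sqrt{nU}$. For $j=2$, summing over the rows of unflagged users,

$$\sum_uF_u-f=\sum\theta_{ui}\xi_{ui}+\sum W_{ui}\xi'_{ui}.$$

The two coefficient vectors have Euclidean norms at most $\sqrt f$ and $\sqrt f+\tau\sqrt{nU}$. Two more subgaussian bounds, the second conditional also on $W$, give

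$$\Big|\sum_uF_u-f\Big|\le2\tau\sqrt f+\tau^2\sqrt{nU}\le f/4+5\tau^2\sqrt{nU}.$$

For either $j$, the fluctuation is thus at most $f/4+U\sigma^j/8$. So $\sum_uF_u\le\frac7{16}U\sigma^j$ under the null, and $\sum_uF_u\ge\frac58U\sigma^j$ under the alternative. This proves the upper bound.

#### 4.2.3 The lower bound

For $\varepsilon_1=0$ the bound follows from Theorem 3, since $L\gtrsim\min\{1,n/U\}$.

Now let $0<\varepsilon_1\le\varepsilon_2/2$. This part of the proof needs only $n\ge2$. Put $m=\max\{m^\star,D\}$, so that a correct test with $m$ samples exists. Since $m^\star\ge m/D$, it suffices to rule out

$$m\le c_2D^{-20}\min\{m_1,m_2,m_3\}$$

for a small constant $c_2$. Assume this inequality. By (8), and because $m_3\lesssim n/\varepsilon^2$,

$$\max_jG_j\lesssim\sqrt{c_2}\,D^{-10},\qquad\frac s{\sqrt k}=\frac{\varepsilon^2m}n\lesssim c_2D^{-20}.\tag{13}$$

In particular $\eta^2/b\lesssim s/\sqrt k$ is small, so $h=1$ is admissible.

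**Case 1: $\varepsilon_1\sqrt m\ge1$.** Here $s\le2G_3\varepsilon_1\sqrt m$. Take $h=1$. By (9) and finite-dimensional duality, there are weights $(\omega_t)_{t\in\mathcal T}$ with $\sum|\omega_t|\le2$ such that $p(0)=\sum\omega_tp(t)$ for all polynomials of degree at most $D$. Apply this to the Taylor polynomial of $g_t$. Lemma 8(ii) and Cauchy's estimates give

$$\Big\|g_0-\sum_t\omega_tg_t\Big\|\lesssim4^{-D}.$$

By (13), condition (10) holds for $y\le2$. The moves in Lemma 11 involve a different atom for each $t$, and none involves $\alpha=a$. Hence

$$1+g_0+\sum_t\omega_t^-g_t\qquad\text{and}\qquad1+\sum_t\omega_t^+g_t$$

are likelihood ratios of block priors. The second is at least $1/2$, because its prior dominates $\nu_0/2$.

Use these two priors in the first row, and $\nu_0$ in all other rows, to obtain $\Pi'$ and $\Pi''$. Their divergence is at most $(1+C16^{-D})^n-1\le1/(100U)$. Lemma 8(i) applies to $\Pi'$. By Lemma 11,

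$$\bar d(\Pi'')\lesssim Js/\sqrt m\lesssim D^2G_3\varepsilon_1,$$

so $\bar d(\Pi'')\le\varepsilon_1/25$ by (13). This contradicts Lemma 9(i).

**Case 2: $\varepsilon_1\sqrt m<1$.** Here $s\le2G_3\lesssim\sqrt{c_2}D^{-10}$. Let $O_{il}$ denote the counts of block $l$ in row $i$, and define

$$\Phi(x,y,t)=\prod_{i=1}^n\Big[1+x\Big(\prod_{l=1}^{n'}\big(1+yg_t(O_{il})\big)-1\Big)\Big].$$

By independence and Lemma 8(ii), $\Phi$ is entire. For complex $x,y$ and $|t|\le4$,

$$\|\Phi\|^2=\Big[1+|x|^2\big((1+|y|^2\|g_t\|^2)^{n'}-1\big)\Big]^n\le\exp\Big(n|x|^2\big(e^{C|y|^2s^2}-1\big)\Big).\tag{14}$$

If $x\in[0,1]$, $t\in\mathcal T$ and (10) holds, then $\Phi$ is the likelihood ratio of a prior. Under this prior, each row independently uses the blocks of Lemma 11 with probability $x$, and uses $\nu_0$ otherwise.

Split $\Lambda_{\Pi_1}-1=A_1+A_2$, where

$$A_1=\frac1n\sum_{i,l}g_0(O_{il}),\qquad A_2=\frac1n\sum_i\Big[\prod_l\big(1+g_0(O_{il})\big)-1-\sum_lg_0(O_{il})\Big].$$

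Products over distinct sets of blocks are orthogonal, and $s\le1$. So $\|A_j\|^2\lesssim s^{2j}/n$, and

$$N(A_j)\lesssim s^j\sqrt{U/n},\qquad j=1,2.\tag{15}$$

For every admissible $h$, Taylor's formula also gives

$$A_1=\frac1n\partial_y\Phi(1,0,0),\qquad A_2=\frac1n\int_0^1(1-y)\,\partial_x\partial_y^2\Phi(0,y,0)\,dy.\tag{16}$$

We bound the two derivatives using different values of $h$.

*The linear part.* Take

$$h=(k/n)^{1/4},\qquad\bar x=1,\qquad\bar y=\frac{c_1}{2J^3s\sqrt n}.$$

This $h$ is admissible, since $\eta^2/b\lesssim s\sqrt k/n\le sh^2$ and $s$ is small. Condition (10) holds for $y\le\bar y$, because $k\ge1/2$. By (14), $\|\Phi\|\le C$ on the polydisc of Lemma 10. By Lemma 11, the priors concerned satisfy

$$\bar d\lesssim\frac1{h\sqrt{nm}}+\frac{hD}{\sqrt{mk}}\lesssim\frac D{\sqrt m\,(nk)^{1/4}}.$$

Lemma 10 and (16) give

$$N(A_1)\lesssim D^9\frac s{\sqrt n}\Big(1+\frac1{\varepsilon_1\sqrt m\,(nk)^{1/4}}\Big).$$

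Taking the better of this bound and (15), we obtain $N(A_1)\lesssim D^9(s+G_1)$.

*The remainder.* Take

$$h=1,\qquad\bar x=n^{-1/2},\qquad\bar y=\frac{c_1}{2J^3s}.$$

Since $s\lesssim\sqrt{c_2}D^{-10}$, we have $\bar y\ge1$. Again (10) holds, and (14) gives $\|\Phi\|\le C$ on the polydisc. Lemma 11 now gives $\bar d\lesssim D/\sqrt m$. By Lemma 10 and (16),

$$N(A_2)\lesssim\frac{D^6}{n\bar x\bar y^2}\Big(1+\frac D{\varepsilon_1\sqrt m}\Big)\lesssim D^{19}\frac{s^2}{\sqrt n}\Big(1+\frac1{\varepsilon_1\sqrt m}\Big).$$

Taking the better of this bound and (15), we obtain $N(A_2)\lesssim D^{19}(s^2+G_2^2)$.

By (13), $N(A_1)+N(A_2)<1/100$ when $c_2$ is small. This contradicts Lemma 9(ii), and proves the lower bound for $\varepsilon_1\le\varepsilon_2/2$.

**Close thresholds.** Finally, let $\varepsilon_1>\varepsilon_2/2$. Put

$$\Delta=\varepsilon_2-\varepsilon_1,\qquad\lambda=\frac{\varepsilon_1-\Delta}2,\qquad\Delta'=\frac\Delta{1-\lambda}.$$

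Start from an instance on $n-2$ states. Mix each $P$-row with a point mass at $n-1$, and each $Q$-row with a point mass at $n$, giving the point masses weight $\lambda$. Make the two new rows uniform in both matrices.

Samples from the new instance can be simulated from those of the old one. The value $V$ becomes $2\lambda+(1-\lambda)V$, which sends the thresholds $(\Delta',2\Delta')$ to $(\varepsilon_1,\varepsilon_2)$. Also $2\Delta'\le\varepsilon_2$. At thresholds $(\Delta',2\Delta')$, each of $m_1,m_2,m_3$ is $\gtrsim n/\Delta^2$. The case already proved completes the argument. ∎

### 4.3 Proof of Theorem 5

We use the classical array representation of a Markov chain [Bil61]. Attach to each row an infinite list of i.i.d. samples. Generate the trajectories one after another, using the next unused entry of a state's list at each departure from that state.

The row test, applied to the first $\bar m$ entries of all lists, errs with probability at most $\delta/2$. Algorithm 2 agrees with it whenever every state has $\bar m$ departures. It thus suffices to show that coverage fails with probability at most $\delta/2$.

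(a) By Markov's inequality, a period of $\lceil2t^{(\bar m)}_{\rm cov}\rceil$ steps covers a given chain with probability at least $1/2$, from any initial states. Repeating this $O(\log(U/\delta))$ times and taking a union bound proves the first claim. For the second, apply Lemma 2 to the first $T-1$ steps, with $\beta=\delta/(4U)$.

(b) Given the past, each of the $MT$ departures of a chain is from a given state with probability at least $1/(2n)$. The number of such departures therefore dominates $\mathrm{Bin}(MT,1/(2n))$. Apply Chernoff's inequality and a union bound.

(c) Take an instance of Problem 2 on $n'=\lfloor n/2\rfloor$ states, with thresholds $(2\varepsilon_1,2\varepsilon_2)$. We turn each matrix into a dense chain on $[n]$. Row $i\le n'$ is the equal mixture of the uniform law on $[n]$ and the original row $i$, shifted to $\{n'+1,\dots,2n'\}$. All other rows are uniform. This halves $V$.

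The trajectories can be simulated using at most one original sample per departure from a state $i\le n'$. Given the past, each position equals such a state $i$ with probability at most $1/n$. By Chernoff's inequality, the number of departures from $i$ exceeds $2MT/n+\log(24nU)$ with probability at most $1/(24nU)$.

There are at most $nU$ such rows, so the simulated auditor has risk at most $1/4+1/24\le1/3$. Hence

$$m^\star(n',U,2\varepsilon_1,2\varepsilon_2,1/3)\le2MT/n+\log(24nU).$$

This change of parameters alters $\mu$ by at most a constant factor. Theorem 4 gives the claim. ∎

### 4.4 Proof of Lemma 1

Changing one of the $4m$ samples changes $W$ by at most $1/\sqrt m$. The bounded differences inequality gives the subgaussian claim.

Let $F_j$ and $\tilde F_j$ be the distribution functions of $X_j$ and $Y_j$. Then $\mathbb E|X_j-Y_j|=\sum_{x\ge0}[F_j(1-\tilde F_j)+\tilde F_j(1-F_j)](x)$. Together with the same formula for the other three terms, this gives the energy distance identity (see [SR13]):

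$$\mathbb EW=\frac1{2\sqrt m}\sum_j\sum_{x\ge0}\big(F_j(x)-\tilde F_j(x)\big)^2.$$

Put $\beta_j=m|p_j-q_j|$. Since $\frac d{dr}\mathbb P(\mathrm{Bin}(m,r)\le x)=-m\,\mathbb P(\mathrm{Bin}(m-1,r)=x)$, we have

$$|F_j(x)-\tilde F_j(x)|=\beta_j\,\mathbb P(B_j=x),$$

where $B_j\sim\mathrm{Bin}(m-1,r)$ with $r$ uniform between $p_j$ and $q_j$. These numbers are at most one and sum to $\beta_j$. Their squares therefore sum to at most $\min\{\beta_j,\beta_j^2\}$, which proves the upper bound.

The variance $v_j$ of $B_j$ is at most $m(p_j+q_j)/2+\beta_j^2/12$. By Chebyshev's inequality, at least $3/4$ of its mass lies on at most $1+4\sqrt{v_j}$ integers. Two applications of Cauchy–Schwarz give

$$\mathbb EW\ge\frac9{32\sqrt m}\sum_j\frac{\beta_j^2}{1+4\sqrt{v_j}}\ge\frac9{32}\cdot\frac{m^{3/2}d^2}{n+4\sqrt{nm}+2md}.$$

Finally, $n+4\sqrt{nm}\le\sqrt{17n(n+m)}$ and $32\sqrt{17}/9<15$. ∎

### 4.5 Proof of Lemma 2

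Fix a state $i$. Let $R$ be its first positive hitting time, and put $\lambda=1/(2H)$. We first recall a standard exponential moment bound of Kac type. For $\bar R=\min\{R,K\}$, with $K$ a positive integer,

$$e^{\lambda\bar R}-1\le\lambda\sum_{0\le t<\bar R}e^{\lambda(\bar R-t)}.$$

Let $B=\max_x\mathbb E_xe^{\lambda\bar R}$. The Markov property gives $\mathbb E_xe^{\lambda\bar R}\le1+\lambda B\,\mathbb E_xR$, so $B\le2$. Letting $K\to\infty$, we obtain $\mathbb E_xe^{\lambda R}\le\exp(\mathbb E_xR/H)$.

Generate each trajectory up to its first positive visit to $i$, at times $R^0_1,\dots,R^0_M$. Then extend the trajectories in turn until each has length greater than $T$, using a common list of i.i.d. excursions from $i$. The excursion lengths $R_1,R_2,\dots$ have mean $1/\pi_i$.

One excursion is used for each visit during times $1,\dots,T$. So if there are fewer than $m$ visits, then $MT\le\sum_lR^0_l+\sum_{r\le m}R_r$. By the exponential moment bound, this event has probability at most

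$$\exp\Big(-\frac{MT}{2H}+M+\frac m{\pi_\star H}\Big)\le\frac\beta n.$$

A union bound over $i$ completes the proof. ∎

## 5 Conclusion and Future Research

We determined the number of transitions per state needed for auditing, up to constants without tolerance and up to polylogarithmic factors with tolerance. A large population reduces this number polynomially only when the permitted deviation is small, and Theorem 4 quantifies the tradeoff.

Two questions remain open. The first is to find the logarithmic factors in Theorem 4, which matter when $U$ is far larger than every polynomial in $n/\varepsilon$. The second is to characterize the auditing time for slowly mixing chains, or for trajectories too short to visit every state. The matching bounds in Theorem 5 concern dense instances for which $\mu$ exceeds a power of $\log(nU)$.
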